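# Direct Data-Driven Risk Limiting Dispatch with Many Forward Markets

Claude

*Autonomous unpublished manuscript*

Abstract— **In risk limiting dispatch (RLD), an operator buys power in $T$ successive markets, at rising prices and with improving forecasts. Existing learning guarantees for RLD cover one forward market. In this paper, we determine how many days of data are needed to come within $\epsilon$ of the best of all causal policies, assuming that the optimal purchase thresholds lie in a known class. For every class, the answer is the one-market sample complexity multiplied by $\min\{T,1/\epsilon\}$, up to logarithmic factors and a constant rescaling of $\epsilon$. The data requirement thus stays bounded as trading becomes continuous, but the familiar rate $n^{-1/2}$ becomes $n^{-1/3}$. This rate is attained by empirical risk minimization on a random subset of the markets. The method is then extended to nodal feedback rules on arbitrary networks. There we show that the number of buses $N$ can enter almost linearly with only $\log_2 N$ markets, even when each bus has at most one unknown bit to learn.**

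## I. Introduction

Wind and solar forecasts improve as delivery approaches, while power bought at short notice is expensive. Risk limiting dispatch [1], [2] resolves this tension by spreading purchases over a sequence of forward markets. Its solution depends on the joint law of the demand and of all the forecasts that precede it. With frequent intraday trading this law has hundreds of dimensions, and a year supplies only 365 observations of it.

Qin, Poolla and Varaiya [3] proposed to bypass the law and fit the dispatch rule directly to realized costs. Their analysis leaves two issues:

- *Horizon.* It treats one forward market. With $T$ markets there are $T$ rules to fit, and overbuying by any one of them cannot be undone.
- *Benchmark.* It compares with the best rule in a hypothesis class. As the authors note, the ideal comparison for control is with the unrestricted optimum.

With one market, assuming that the class contains the optimal rule merely makes the two benchmarks coincide. With many markets, this assumption changes the sample complexity. Without it, competing with the best rule in even the simplest class takes $\Omega(T)$ samples. With it, the unrestricted optimum can be approached with a number of samples that does not depend on $T$.

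In this paper, we prove these statements and find that number. We assume nothing about how forecasts evolve or how the optimal rules of neighboring markets are related, and we need no model of the cost-to-go functions.

### A. Contribution and paper organization

Section II formulates the multi-market learning problem, and Section III gives the algorithm. Section IV contains the main result: upper and lower bounds on the sample complexity that nearly match for every hypothesis class and every $T$. Section V extends the guarantee to power networks with random nodal prices, and proves a lower bound in the network size. Proofs are in the appendices.

### B. Literature

The one-market analysis of [3] was extended to vector decisions and neural networks by Chen and Qin [4]. The single-bus, one-market problem is the feature-based newsvendor [5]. Sample complexities for multi-period inventory control appear in [6], [7]. Bertsimas and McCord [8] treat multistage problems with covariates, with bounds that grow with the horizon.

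Two works are closest to ours. Belomestny [9] obtains minimax rates for directly fitted stopping regions when the number of dates is fixed. Xie, Ma and Xin [10] prove an $O(n^{-1/2})$ bound, uniform in the horizon, for the time-averaged cost of base-stock policies. Their analysis rests on uniform convergence. For RLD, horizon-free uniform convergence is impossible (Proposition 1), and so is a horizon-free $n^{-1/2}$ rate (Theorem 2).

Restricting decisions to random times is a known device in optimal stopping [11], [12]. We use it to reduce the number of functions that must be learned. Our telescoping step is a form of the performance difference argument [13], and our lower bounds follow Assouad's method [14].

## II. Formulation

### A. Notations

We write $[T]=\{1,\dots,T\}$, $\mathbf 1$ for the all-one vector, and $\Pi_I$ for projection onto an interval or box $I$. Vector inequalities hold entrywise. The symbols $C$ and $c_0$ denote positive absolute constants. We assume that suprema are measurable and empirical minima are attained. Using an approximate minimizer adds its tolerance to the bounds.

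### B. Classical risk limiting dispatch

Before market $t\in[T]$ clears, the operator receives an observation $O_t$. Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$. The net demand $D\in[0,1]$ is revealed in real time, which we call time $T+1$. Prices are known and are normalized by the real-time price:

$$0\le\alpha_1\le\dots\le\alpha_T\le\alpha_{T+1}=1,\qquad \Delta_t:=\alpha_{t+1}-\alpha_t .$$

A *policy* is an adapted sequence of cumulative purchases $0=u_0\le u_1\le\dots\le u_T\le1$. Its cost is

$$c(u,D)=\sum_{t=1}^T\alpha_t(u_t-u_{t-1})+(D-u_T)_+=\max\{u_T,D\}-\sum_{t=1}^T\Delta_tu_t, \tag{1}$$

which lies in $[0,1]$. Let $L(u)=\mathbb E\,c(u,D)$, and let $L^\star$ be the infimum of $L$ over all policies.

Adapted thresholds $\phi_t\in[0,1]$ define the policy $u_t=\max\{u_{t-1},\phi_t\}$. Dynamic programming produces thresholds with the following property [1], [2].

**Definition 1 (Optimal thresholds).** Thresholds $\phi^\star$ are *optimal* if, for every policy $u$ and every $t$, keeping $u_1,\dots,u_{t-1}$ and following $\phi^\star$ from market $t$ onward has expected cost at most $L(u)$.

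**Remark 1.** Even perfect probabilistic forecasts of $D$ do not determine $\phi^\star$. Let $\alpha_1=1/2$, $\alpha_2=3/4$ and $D\sim\mathrm{Bernoulli}(5/8)$. If $D$ is revealed at market 2, the excess cost is at least $u_1/32$. If nothing is revealed, it is at least $(1-u_1)/8$. The forecast at market 1 is the same in both cases, so a decision based on it loses at least $1/40$ in one of them.

### C. Data-driven risk limiting dispatch

Each $O_t$ includes features $X_t\in\mathcal X$, which may summarize the history. It also includes a conventional forecast $\widehat d_t\in\mathbb R$ and a closed interval $I_t\subseteq[0,1]$ to which the threshold is clipped. The last two are exogenous and optional: one may take $\widehat d_t=0$ and $I_t=[0,1]$. Given a hypothesis class $\mathcal H\subseteq\mathbb R^{\mathcal X}$, each $h\in\mathcal H$ defines the forecast-plus-reserve threshold

$$\phi_t^h=\Pi_{I_t}\big(\widehat d_t+h(X_t)\big). \tag{2}$$

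A *day* is a record $Z=(O_1,\dots,O_T,D)$. We use two assumptions.

**A1** The training set $S_n$ consists of $n$ independent days, drawn from the same unknown law as the test day.

**A2** There are $h_1^\star,\dots,h_T^\star\in\mathcal H$ such that the thresholds $\phi_t^{h_t^\star}$ are optimal.

A1 is in force throughout and allows arbitrary dependence within a day. A2 holds, for example, in the classical model of independent forecast updates, where the optimal reserve at each market is a constant [2]. We write $\mathcal H^{\rm R}$ for the class of constants in $[-1,1]$. Departures from A2 are measured by

$$\mathrm{app}(\mathcal H)=\inf_{h_1,\dots,h_T\in\mathcal H}\ \mathbb E\max_{t}\big|\phi_t^{h_t}-\phi_t^\star\big|,$$

where $\phi^\star$ is any sequence of optimal thresholds.

A learning algorithm knows $\mathcal H$ and the prices, may randomize, and may return any policy $\widehat u$. The *sample complexity* $n_T(\epsilon)$ is the least $n$ such that, for every price schedule, some algorithm achieves $\mathbb EL(\widehat u)-L^\star\le\epsilon$ under every law satisfying A2.

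## III. Learning algorithm

The algorithm, *thinned empirical risk minimization* (thinned ERM), has one parameter $\eta\in(0,1]$.

*1) Select markets.* Without looking at the data, put each market $t$ in a set $J$, independently, with probability

$$\pi_t=\frac{\Delta_t}{\Delta_t+\eta}. \tag{3}$$

The expected number selected is $K:=\sum_t\pi_t\le\min\{T,1/\eta\}$.

*2) Fit the selected markets.* For $h=(h_r)_{r\in J}\in\mathcal H^J$, let

$$u_t^{J,h}=\max\{\phi_r^{h_r}:r\in J,\ r\le t\},$$

where the maximum of the empty set is zero. Return $\widehat u=u^{J,\widehat h}$, with

$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal H^J}\ \frac1n\sum_{i=1}^nc\big(u^{J,h}(Z_i),D_i\big). \tag{4}$$

The same set $J$ is used on every day, and nothing is bought in the other forward markets.

## IV. Performance

### A. Preliminaries

**Definition 2 (Fat-shattering [15]).** Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $\mathcal H$ if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $h\in\mathcal H$ satisfies $\sigma_j(h(x_j)-r_j)\ge\gamma$ for all $j$. The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal H)$.

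The class enters our bounds through

$$\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1/2}\gamma^2\,\mathrm{fat}_\gamma(\mathcal H).$$

Suppose that the empirical Rademacher complexity of $\mathcal H$ is at most $A/\sqrt n$ on every sample of every size $n$. On $d$ shattered points it is at least $\gamma$, so $\Gamma(\epsilon)\le A^2$ for all $\epsilon$. This covers the linear, kernel and neural classes of [3].

The single-bus lower bounds use the linear price schedule

$$\alpha_t=\frac12+\frac{t-1}{2T},\qquad t\in[T+1]. \tag{5}$$

### B. Main results

**Theorem 1 (Upper bound).** For every class, horizon, price schedule and law, thinned ERM satisfies

$$\mathbb EL(\widehat u)-L^\star\le2\eta+2\,\mathrm{app}(\mathcal H)+C\sqrt{\frac{K\,\Gamma(\eta/64)}{n}}\ \log^2\frac{en}{\eta}.$$

**Theorem 2 (Lower bound).** Fix any class $\mathcal H$, any $T\ge1$, the prices (5), and $0<\epsilon\le1/512$. If an algorithm achieves $\mathbb EL(\widehat u)-L^\star\le\epsilon$ under every law satisfying A2, then

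$$n\ge c_0\min\{T,1/\epsilon\}\,\frac{\Gamma(256\epsilon)}{\epsilon^2}.$$

Taking $\eta=\epsilon/4$ in Theorem 1 gives the characterization below. The notation $\widetilde O$ hides logarithms of $1/\epsilon$ and of $\Gamma$, but none of $T$.

**Corollary 1.** For every $\mathcal H$, every $T$ and every $0<\epsilon\le1/512$,

$$c_0\min\{T,\tfrac1\epsilon\}\frac{\Gamma(256\epsilon)}{\epsilon^2}\ \le\ n_T(\epsilon)\ \le\ \widetilde O\Big(1+\min\{T,\tfrac1\epsilon\}\frac{\Gamma(\epsilon/256)}{\epsilon^2}\Big).$$

The case $T=1$ identifies $\Gamma(\epsilon)/\epsilon^2$ as the one-market complexity. Each of the first $1/\epsilon$ markets therefore costs about as much data as a one-market problem, and further markets cost nothing. This holds although every training day contains observations from all markets.

Table I lists consequences, with the class names of [3] and with norm bounds and architectures held fixed. The last row uses $\mathrm{fat}_\gamma\asymp\gamma^{-p}$ for fixed $p$. By Theorem 2, every exponent of $\epsilon$ is optimal, provided the class contains two distinct functions.

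TABLE I. Sample complexities with $p$ features, in $\widetilde O$ notation

| Class | One market | Arbitrarily many markets |
|---|---|---|
| Constant reserves; kernel class K | $1/\epsilon^2$ | $1/\epsilon^3$ |
| L2, NN2 | $p/\epsilon^2$ | $p/\epsilon^3$ |
| L1, NN1 | $\log(2p)/\epsilon^2$ | $\log(2p)/\epsilon^3$ |
| 1-Lipschitz functions on $[0,1]^p$ | $\epsilon^{-\max\{2,p\}}$ | $\epsilon^{-\max\{3,p+1\}}$ |

For the classical reserve rule, no logarithm is lost.

**Corollary 2.** For $\mathcal H^{\rm R}$ and the prices (5), the minimax expected excess cost under A2 is

$$\Theta\big(\min\{\sqrt{T/n},\ n^{-1/3}\}\big).$$

**Remark 2 (High probability).** Run the algorithm on $k=\lceil\log_2(2/\delta)\rceil$ independent samples, each large enough for expected excess cost $\epsilon/4$. Excess costs are nonnegative, so by Markov's inequality some run is $\epsilon/2$-optimal with probability at least $1-\delta/2$. Now choose the best run on $O(\epsilon^{-2}\log(2k/\delta))$ further days. By Hoeffding's inequality, the result is $\epsilon$-optimal with probability at least $1-\delta$.

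### C. Random thinning

Two simpler routes to Theorem 1 suggest themselves: uniform convergence over all $T$ rules, and restriction to a fixed coarse grid of markets. Both fail.

**Proposition 1.** Take $\mathcal H=\mathcal H^{\rm R}$, $I_t=[0,1]$ and the prices (5).

1) Let $T$ be even and $n\le T/16$. For every algorithm there is a law, not required to satisfy A2, with $\mathbb EL(\widehat u)-\inf_hL(u^{[T],h})\ge1/16$.

2) For every fixed $J\subseteq[T]$ there is a law satisfying A2 with $\inf_hL(u^{J,h})-L^\star\ge1/2-|J|/T$.

The second failure occurs because deleting markets changes the optimal thresholds of those that remain, and the new thresholds need not belong to the class. The key observation is that after *random* deletion, the original thresholds remain nearly optimal.

**Lemma 1.** Draw $J$ by (3). Let $u^{J,\star}$ use the optimal thresholds of the full problem at the markets in $J$, and buy nothing at the others. Then

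$$\mathbb E_JL(u^{J,\star})\le L^\star+\eta .$$

To see why, suppose that the optimal rule asks for a quantity $b$ at market $t$. Skipping the market loses at most $\Delta_tb$. Since $(1-\pi_t)\Delta_t=\eta\pi_t$, the expected loss is at most $\eta$ times the expected quantity actually bought there. The quantities actually bought sum to at most one.

Theorem 1 then follows from uniform convergence over $|J|$ rules. For Theorem 2, we divide the demand range into bands whose width matches a shattering scale of $\mathcal H$, and stagger the times at which the bands must be bought. This embeds on the order of $\min\{T,1/\epsilon\}$ separate learning problems in a single demand process.

## V. Nodal dispatch for power networks

Consider $N$ buses with a compact injection region $\mathcal P\ni0$, such as that of a DC network with line limits. Net demand lies in $[-1,1]^N$. A policy is an adapted sequence $0=u_0\le\dots\le u_T\le\bar u$, where $\bar u\in[0,1]^N$ lists generation capacities. Its cost is

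$$\sum_{t=1}^T\alpha_t^\top(u_t-u_{t-1})+Q(u_T,D),\qquad Q(u,d)=\min\{\beta^\top g_+:g+u-d\in\mathcal P\},$$

with real-time prices $\beta=\alpha_{T+1}\in[0,1]^N$. The upper bound uses only two properties of $Q$:

$$0\le Q\le N,\qquad Q(u,d)\le Q(u',d)+\beta^\top(u'-u)\quad\text{for }u\le u'. \tag{6}$$

In particular, $\mathcal P$ need not be convex.

The nodal prices $\alpha_t\in[0,1]^N$ may now be random, and are part of $O_t$. We assume known numbers $\Delta_t\ge0$ such that

$$\mathbb E[\alpha_{t+1}\mid\mathcal F_t]\le\alpha_t+\Delta_t\mathbf 1, \tag{7}$$

and put $\Lambda=\sum_t\Delta_t$. Condition (7) limits the upward drift of prices and leaves their volatility free. If all prices follow one deterministic increasing schedule scaled by $\beta$, then $\Lambda\le1$.

A *feedback rule* $b_t$ maps the position $u=u_{t-1}$ and the available information to a purchase in $[0,\bar u-u]$. Optimal rules $b^\star$ are defined as in Definition 1. The next lemma contains Lemma 1.

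**Lemma 2.** Let $b$ be feedback rules with $b_t^\star-\kappa\mathbf 1\le b_t\le b_t^\star$ everywhere. Draw $J$ by (3), and let $u^J$ apply $b_t$ for $t\in J$ and buy nothing otherwise. Then

$$\mathbb E_JL(u^J)\le L^\star+N(\eta+\kappa\Lambda).$$

Errors on the side of buying too little are thus not amplified by the feedback loop, even if the rules are discontinuous in the position.

Suppose that every $b_t^\star$ belongs to a known class $\mathcal G$ of functions of $(u_{t-1},X_t)$, and that $\mathcal G$ has a sup-norm $\gamma$-cover of size $e^{\mathcal E(\gamma)}$. Round each element $f$ of the cover down to $\Pi_{[0,\bar u-u]}(f-\gamma\mathbf 1)$. Network thinned ERM draws $J$ by (3) and minimizes the empirical cost over all assignments of rounded rules to the markets in $J$.

**Theorem 3.** On every network, this algorithm satisfies

$$\frac{\mathbb EL(\widehat u)-L^\star}{N}\le\eta+2\gamma\Lambda+\sqrt{\frac{2\min\{T,\Lambda/\eta\}\,\mathcal E(\gamma)}{n}} .$$

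When each bus has its own unknown rule, $\mathcal E$ is proportional to $N$. With one market and one unknown constant per bus, this factor can be avoided on DC networks. The cost is then convex, and both the diameter of the domain and the subgradient norms are at most $\sqrt N$. Stochastic approximation [17] therefore reaches excess cost $N\epsilon$ with $O(1/\epsilon^2)$ samples. With a few more markets, no algorithm can do so.

**Theorem 4.** For infinitely many $N$, there is a DC network with $N$ buses, $T\le\log_2N$ markets and deterministic nondecreasing prices, together with a family of laws, such that:

1) The optimal rules at markets $2,\dots,T$ are the same for all the laws.

2) At market 1, the optimal purchase at each bus is a constant, equal to 0 or 1.

3) For every $0<\epsilon\le1/(150T)$, achieving $\mathbb EL(\widehat u)-L^\star\le N\epsilon$ over the family requires

$$n\ge\frac{c_0N}{\epsilon^2\log^3N}.$$

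Theorem 3 gives $n=O(N/\epsilon^2)$ for this family, so both bounds are tight up to logarithms. The construction uses lines with zero flow limit to equate voltage angles. It therefore lies outside the nonempty-interior assumption of [3], which we do not impose.

## VI. Concluding remarks

We have determined, for every hypothesis class, the data required for single-bus RLD with many forward markets, up to logarithms and a rescaling of the accuracy. The horizon enters through $\min\{T,1/\epsilon\}$ because a missed purchase can be made up at a slightly higher price. The same principle gives a horizon-free guarantee on networks whenever the total price drift is bounded.

These results concern data and not computation. Problem (4) is generally nonconvex once two markets are selected, even for linear hypotheses, and we do not know whether its rate can be attained in polynomial time. We also do not know whether the obstruction in Theorem 4 persists when all buses share one price schedule.

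## Appendix I. Proof of Lemmas 1 and 2

Lemma 1 is the case $N=1$, $\kappa=0$, $b_t^\star(u)=(\phi_t^\star-u)_+$ of Lemma 2.

Fix $J$ and write $u=u^J$. Let $v^t$ be the policy that follows $u$ through market $t$ and $b^\star$ afterward. Then $L(v^0)=L^\star$ and $v^T=u$. The shortfall

$$e_t=v_t^{t-1}-u_t=b_t^\star(u_{t-1})-(u_t-u_{t-1})$$

is nonnegative and $\mathcal F_t$-measurable.

Let $w$ be the sequence $v^{t-1}$ with its $t$th position lowered to $u_t$ and all other positions unchanged. It is adapted and nondecreasing, so it is a policy. If $t<T$, it postpones the purchase $e_t$ by one market, which changes the cost by $(\alpha_{t+1}-\alpha_t)^\top e_t$. If $t=T$, the change is at most this amount by (6).

Since $w$ agrees with $u$ through market $t$, optimality of $b^\star$ gives $L(v^t)\le L(w)$. By (7),

$$L(v^t)-L(v^{t-1})\le\Delta_t\,\mathbb E\,\mathbf 1^\top e_t. \tag{8}$$

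Now let $J$ be random, and let $\xi_t$ indicate that $t\in J$. We have

$$e_t\le\kappa\mathbf 1+(1-\xi_t)b_t(u_{t-1}),\qquad u_t-u_{t-1}=\xi_tb_t(u_{t-1}).$$

The vector $b_t(u_{t-1})$ depends only on the day and on $\xi_1,\dots,\xi_{t-1}$, so it is independent of $\xi_t$. Because $\Delta_t(1-\pi_t)=\eta\pi_t$,

$$\Delta_t\,\mathbb E\,\mathbf 1^\top e_t\le N\kappa\Delta_t+\eta\,\mathbb E\,\mathbf 1^\top(u_t-u_{t-1}).$$

Average (8) over $J$, sum over $t$, and use $\mathbf 1^\top u_T\le N$. ∎

## Appendix II. Proof of Theorem 1 and Corollary 2

We use two standard results. Let $\mathcal A$ be a $[0,1]$-valued class. On a given set of $n$ points, let $\mathcal N(\gamma,\mathcal A)$ be its sup-norm covering number and $\widehat R_n(\mathcal A)$ its empirical Rademacher complexity. For $\gamma\in(0,1]$ and $\gamma_0\in[0,1]$,

$$\log\mathcal N(\gamma,\mathcal A)\le C\,\mathrm{fat}_{\gamma/4}(\mathcal A)\log^2(en/\gamma), \tag{9}$$

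$$\widehat R_n(\mathcal A)\le4\gamma_0+\frac{12}{\sqrt n}\int_{\gamma_0}^1\sqrt{\log\mathcal N(\gamma,\mathcal A)}\,d\gamma. \tag{10}$$

Inequality (9) follows from [15, Theorem 12.8] when the dimension is between 1 and $n$. If it exceeds $n$, a grid suffices, and if it is zero, one function is a cover. Inequality (10) is Dudley's bound in the form given in [16].

*Approximation.* By (1), the cost is 2-Lipschitz in $(u_t)_t$ for the sup norm. Running maxima are 1-Lipschitz, so the cost is also 2-Lipschitz in the thresholds. With Lemma 1, this gives

$$\mathbb E_J\inf_hL(u^{J,h})\le L^\star+\eta+2\,\mathrm{app}(\mathcal H). \tag{11}$$

*Estimation.* Fix $J$, and let $\mathcal L_J$ be the class of maps $Z\mapsto c(u^{J,h}(Z),D)$. By symmetrization,

$$\mathbb E[L(\widehat u)\mid J]-\inf_hL(u^{J,h})\le2\,\mathbb E\widehat R_n(\mathcal L_J). \tag{12}$$

Let $\Phi$ be the class of maps $(x,\widehat d,I)\mapsto\Pi_I(\widehat d+h(x))$. Suppose that $\Phi$ $\gamma$-shatters points $(x_j,\widehat d_j,I_j)$ at levels $r_j$. Then $r_j\pm\gamma\in I_j$, so the shattering inequalities also hold before projection. Hence $\mathcal H$ shatters the $x_j$ at levels $r_j-\widehat d_j$, and $\mathrm{fat}_\gamma(\Phi)\le\mathrm{fat}_\gamma(\mathcal H)$.

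Covering each selected threshold at scale $\gamma/2$ covers $\mathcal L_J$ at scale $\gamma$. For $\eta/8\le\gamma\le1$, (9) therefore gives

$$\log\mathcal N(\gamma,\mathcal L_J)\le C|J|\,\frac{\Gamma(\eta/64)}{\gamma^2}\log^2\frac{en}{\eta}.$$

Apply (10) with $\gamma_0=\eta/8$. The right side of (12) is at most

$$\eta+C\sqrt{|J|\,\Gamma(\eta/64)/n}\ \log^2(en/\eta).$$

Since $\mathbb E\sqrt{|J|}\le\sqrt K$, adding (11) proves Theorem 1.

For $\mathcal H^{\rm R}$, a grid on $[-1,1]$ gives $\mathcal N(\gamma,\mathcal L_J)\le(3/\gamma)^{|J|}$. Using $\gamma_0=0$, the excess cost under A2 is at most $\eta+C\sqrt{K/n}$. The choice $\eta=\min\{\sqrt{T/n},n^{-1/3}\}$ gives the upper bound of Corollary 2. Its lower bound follows from Theorem 2, since $\Gamma\equiv1/4$ for this class. ∎

## Appendix III. Proof of Theorem 2

The following standard estimate is used here and in Appendix VI.

**Lemma 3.** Consider laws indexed by vectors $\sigma$ with entries in $[-1,1]$. Suppose that a day selects at most one index $i$, independently of $\sigma$, and that each index is selected with probability at most $\mu$. Suppose also that the day depends on $\sigma$ only through a $\pm1$ coin with mean $\rho\sigma_i$. Let $\sigma$ be a uniformly random sign vector and $\bar\sigma=\mathbb E[\sigma\mid S_n]$. Then $\mathbb E|\bar\sigma_i|\le\rho\sqrt{n\mu}$, and every algorithm satisfies

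$$\mathbb E[L_\sigma(\widehat u)-L^\star(\sigma)]\ge\mathbb E[L^\star(\bar\sigma)-L^\star(\sigma)].$$

*Proof.* Revealing the selections and coins can only increase $\mathbb E|\bar\sigma_i|$. Given that $i$ was selected $k$ times, this expectation is then the total variation distance between the two possible laws of its $k$ coins. Their Hellinger affinity is $(1-\rho^2)^{k/2}$, so the distance is at most $\sqrt{1-(1-\rho^2)^k}\le\rho\sqrt k$. Jensen's inequality gives the first claim.

The law of a day is affine in $\sigma$. Hence $\mathbb E[L_\sigma(\widehat u)\mid S_n,\widehat u]=L_{\bar\sigma}(\widehat u)\ge L^\star(\bar\sigma)$. ∎

*1) Parameters.* Fix $\gamma\in[256\epsilon,1/2]$ and $d\ge1$ points $x_j$ that are $\gamma$-shattered at levels $r_j$. With $T'=\lceil T/2\rceil$, define the positive integers

$$m=\min\Big\{\Big\lfloor\frac1{2\gamma}\Big\rfloor,T'\Big\},\quad q=\min\Big\{\Big\lfloor\frac{\gamma}{256\epsilon}\Big\rfloor,\Big\lfloor\frac{T'}m\Big\rfloor\Big\},\quad B=\Big\lfloor\frac T{2mq-1}\Big\rfloor .$$

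If $q=\lfloor T'/m\rfloor$, then $mq\ge T/4$. Otherwise $m<T'$, and both minima are attained by their first terms. In either case,

$$mq\ge2^{-11}\min\{T,1/\epsilon\}. \tag{13}$$

Put $g=B/(2T)$, $G=qg$ and $\nu=32\epsilon/(m\gamma)$. Since $T/(4mq)\le B\le T/(mq)$,

$$\nu\le\frac1{8mq}\le g,\qquad\frac1{8m}\le G\le\frac1{2m}. \tag{14}$$

*2) The laws.* At market 1, a uniform pair $(\tau,j)\in\{0,\dots,q-1\}\times[d]$ is announced. Further news arrives only at the times

$$t_\ell=1+(\tau+(\ell-1)q)B\le T+1,\qquad\ell\in[m+1].$$

Write $a_\ell=\alpha_{t_\ell}\in[1/2,1]$, so that $a_{\ell+1}=a_\ell+G$. For $\ell\in[m]$, *band* $\ell$ is the interval $(2\gamma(\ell-1),2\gamma\ell]$.

At time $t_1$, with probability $1/2$ each, either $D=0$ is announced or band 1 *opens*. A band $\ell\le m$ that opens at $t_\ell$ stays open until $t_{\ell+1}$, when one of the following is announced:

$$\begin{array}{ll}
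D=2\gamma(\ell-1),&\text{with probability }(G-\nu\sigma_{\tau\ell j})/a_{\ell+1},\\
D=2\gamma\ell,&\text{with probability }(G+\nu\sigma_{\tau\ell j})/a_{\ell+1},\\
\text{band }\ell+1\text{ opens},&\text{with probability }(a_\ell-G)/a_{\ell+1}.
\end{array}$$

Here $\sigma_{\tau\ell j}\in[-1,1]$, and the probabilities are valid by (14). The opening of band $m+1$ is a separate announcement meaning $D=2\gamma m$. We include announcements made at time $T+1$ in the training data, which can only help the learner.

Let $P_{\tau\ell j}$ be the probability that $(\tau,j)$ is drawn and band $\ell\le m$ opens. It does not depend on $\sigma$. Since $G/a_k\le1/m$,

$$P_{\tau\ell j}=\frac1{2qd}\prod_{k<\ell}\frac{a_k-G}{a_k+G}\in\Big[\frac{e^{-2}}{2qd},\frac1{2qd}\Big]. \tag{15}$$

*3) The optimal thresholds.* The cost (1) is an integral over levels $y\in(0,1]$. Level $y$ pays $\alpha_t$ at the first market with $u_t\ge y$. If there is none, it pays 1 when $D\ge y$ and 0 otherwise. Each level thus faces a stopping problem. Levels above $2\gamma m$ should never be bought. For $y$ in band $\ell$, backward induction gives three cases.

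- Once it is known whether $D\ge y$, it is optimal to buy immediately if so, and never otherwise.
- While band $\ell$ is open, buying costs $\alpha_t$, and waiting until $t_{\ell+1}$ costs $a_\ell+\nu\sigma_{\tau\ell j}$ in expectation. The value at $t_\ell$ is therefore $a_\ell+\nu\min\{\sigma_{\tau\ell j},0\}\le a_\ell$.
- Before band $\ell$ opens, waiting is optimal. If band $i<\ell$ is open, waiting costs at most $a_\ell\prod_{k=i}^{\ell-1}(a_k-G)/a_{k+1}\le a_i\le\alpha_t$. Before $t_1$, it costs at most $a_1/2\le\alpha_t$.

These decisions are implemented for all levels at once by the following thresholds. The threshold is 0 before $t_1$, and is $D$ once $D$ is announced. While band $\ell$ is open, it is $2\gamma\ell$ if $\alpha_t<a_\ell+\nu\sigma_{\tau\ell j}$, and $2\gamma(\ell-1)$ otherwise. They solve every level's problem from every history, so they satisfy Definition 1. Moreover,

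$$L^\star(\sigma)=\text{const}+2\gamma\nu\sum_{\tau,\ell,j}P_{\tau\ell j}\min\{\sigma_{\tau\ell j},0\}. \tag{16}$$

*4) Verification of A2.* Let $\sigma$ be a sign vector. Call market $t$ *critical* on a given day if some band $\ell\le m$ is open and $\alpha_t<a_\ell+\nu$. Since $\nu\le g$, this implies $t_\ell\le t<t_\ell+B$. Thus $\lfloor(t-1)/B\rfloor=\tau+(\ell-1)q$, and each market can be critical for at most one pair $(\tau,\ell)$.

Let $h_t^\star\in\mathcal H$ realize the signs $(\sigma_{\tau\ell j})_{j\in[d]}$ for that pair, and choose it arbitrarily if there is no such pair. Set $X_t=x_j$. At a critical market, set

$$\widehat d_t=(2\ell-1)\gamma-r_j,\qquad I_t=[2\gamma(\ell-1),2\gamma\ell].$$

Then (2) equals the top of the band if $\sigma_{\tau\ell j}=1$ and the bottom if $\sigma_{\tau\ell j}=-1$, as required.

At a noncritical market, the optimal threshold does not depend on $\sigma$. Let $I_t$ be that single point and let $\widehat d_t=0$. A2 now holds, and the observations are functions of the announcements that do not involve $\sigma$.

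*5) Conclusion.* A day selects the index $(\tau,\ell,j)$ when band $\ell$ ends in one of the first two outcomes. Lemma 3 applies with $\rho=\nu/G$ and, by (15), with $\mu=2G/(qd)$. Using (14),

$$\mathbb E|\bar\sigma_{\tau\ell j}|\le4\nu\sqrt{\frac{mn}{qd}}\le\frac12\qquad\text{if}\qquad n\le\frac{qd}{64m\nu^2}=2^{-16}\,mq\,\frac{d\gamma^2}{\epsilon^2}.$$

Since $\bar\sigma$ has mean zero, $\mathbb E\min\{\bar\sigma_{\tau\ell j},0\}=-\mathbb E|\bar\sigma_{\tau\ell j}|/2$. For such $n$, (15) and (16) show that the average excess cost is at least

$$\gamma\nu\sum_{\tau,\ell,j}P_{\tau\ell j}\big(1-\mathbb E|\bar\sigma_{\tau\ell j}|\big)\ge\frac{\gamma\nu m}{4e^2}=\frac{8\epsilon}{e^2}>\epsilon .$$

Combine this with (13) and take the supremum over $\gamma$ and $d$. ∎

**Remark 3.** In two common cases, the proof also works with $I_t\equiv[0,1]$. If $\gamma=1/2$, the noncritical thresholds are 0 or 1 and can be forced by the choice of $\widehat d_t$. This covers Corollary 2. If $\mathcal H$ is convex, a separation argument shows that its values on the shattered points fill the cube $r+[-\gamma,\gamma]^d$. One can then hit the band ends exactly, and reserve $x_d$, with value $r_d$, for the noncritical markets. This replaces $d$ by $d-1$.

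## Appendix IV. Proof of Proposition 1

*1)* Draw $\sigma$ uniformly from $\{0,1\}^{T/2}$. On each day, draw $\tau$ uniformly from $[T/2]$ and let $D=\sigma_\tau$. The only informative observation is the forecast, which is $\widehat d_t=0$ for $t=\tau$ and $-1$ otherwise.

The reserves $h_t=\sigma_t$ for $t\le T/2$ buy exactly $D$, at a price below $3/4$. Their cost, averaged over $\sigma$, is at most $3/8$.

With probability at least $1-2n/T\ge7/8$, the test day's $\tau$ is absent from the training set. In that case $D$ is a fair coin, independent of everything the learner sees, and the expected cost is at least $u_T/2+(1-u_T)/2=1/2$. The average gap is thus at least $7/16-3/8=1/16$.

*2)* Let $D=1$ unless a cancellation, meaning $D=0$, is announced. If none has occurred yet, one occurs just after market $t\in J$ with probability $1-\alpha_t/\alpha_{t+1}\le1/T$.

By backward induction, an uncancelled unit has optimal cost $\alpha_t$ at market $t$. Buying is optimal at every market, and waiting is also optimal at the markets in $J$. In particular, $L^\star=1/2$.

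Set $\widehat d_t=-1$ on $J$ and after a cancellation, and $\widehat d_t=1$ otherwise. A2 holds with $h_t^\star=0$. Every policy $u^{J,h}$ buys nothing, and so costs $\mathbb P(D=1)\ge1-|J|/T$. ∎

## Appendix V. Proof of Theorem 3

If $\|f-b_t^\star\|_\infty\le\gamma$, the rounded version of $f$ lies between $b_t^\star-2\gamma\mathbf 1$ and $b_t^\star$. By Lemma 2, the best candidate policy costs at most $L^\star+N(\eta+2\gamma\Lambda)$ on average over $J$.

Given $J$, there are at most $e^{|J|\mathcal E(\gamma)}$ candidates, with costs in $[0,2N]$. Hoeffding's lemma and the sub-Gaussian maximal inequality show that the empirical minimizer is, in expectation, within $N\sqrt{2|J|\mathcal E(\gamma)/n}$ of the best candidate. Finally, apply Jensen's inequality with $\mathbb E|J|\le\min\{T,\Lambda/\eta\}$. ∎

## Appendix VI. Proof of Theorem 4

*1) The laws.* Let $k\ge1$, $M=2^k$ and $T=k+1$. On each day, draw a uniform address $x\in\{0,1\}^k$ and a label $Y\in\{0,1\}$ with

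$$\mathbb P(Y=1\mid x)=(1+\rho\sigma_x)/2.$$

The family consists of all $\rho\in(0,1]$ and $\sigma\in\{\pm1\}^M$. Nothing is observed at market 1, and the bit $x_{t-1}$ is announced at market $t\ge2$.

There is a generator $(t,a)$ for each $t\in[T]$ and $a\in\{0,1\}^k$. Its bus has capacity 1 and zero demand. Its price is $1/2$ through market $t$, and 1 afterward and in real time. All other buses have capacity 0 and constant prices.

For $t\ge2$, the *parent* of $(t,a)$ is $(t-1,a')$, where $a'$ is $a$ with bit $t-1$ replaced by $x_{t-1}$. Each such generator has two possible parents.

*2) The network.* All lines have unit susceptance. A *tie* is a line with limit 0, which carries no power and equates the angles at its ends. Other lines have limit 1. Take a reference bus with angle, demand and price 0, and add the following components.

- Join each generator by a line to its own load bus, which has demand 1 and price $1/2$ and is tied to the reference. Let the generator have final position $s$ and angle $\theta\in[-1,1]$. Then $s/2$ plus the real-time cost of the pair is
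$$\tfrac12s+(\theta-s)_++\tfrac12(1-\theta)=\tfrac12+\tfrac12|\theta-s|.$$
- For each generator and each possible parent, add two buses of price $1/6$ joined by a line. Tie one to the generator and the other to the possible parent, with angles $\theta$ and $\theta'$. For the actual parent, both demands are 0 and the pair costs $|\theta-\theta'|/6$. Otherwise both demands are $-1$ and the pair costs nothing.
- For each generator $(T,a)$, add such a pair between it and the reference, with demands $-Y$ and $Y$ respectively. It costs $|\theta-Y|/6$.

The number of buses satisfies $2M\le N\le6MT$, so $T\le\log_2N$.

Each generator angle appears in at most three of the terms of weight $1/6$. Moving it away from $s$ therefore costs at least as much as it saves, and the feasible choice $\theta=s$ is optimal. Let $s_t\in[0,1]^M$ list the final positions of the generators $(t,\cdot)$, and let $z_t$ list those of their parents. Then

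$$\frac12\sum_t\mathbf 1^\top s_t+Q=\frac{MT}2+\frac16\sum_{t=2}^T\|s_t-z_t\|_1+\frac16\|s_T-Y\mathbf 1\|_1. \tag{17}$$

*3) The optimal rules.* Fix any initial segment of a policy. Among the remaining purchases at generator $(t,a)$, those before market $t$ can be postponed to market $t$ at no cost. Those after market $t$ can be dropped without loss, by (6). It remains to choose each undecided $s_t\ge\underline s_t$ at market $t$, where $\underline s_t$ is the position already held, so as to minimize the expectation of (17).

Let $V_t(s_t)$ be the optimal conditional expectation, given $\mathcal F_t$, of

$$\sum_{r>t}\|s_r-z_r\|_1+\|s_T-Y\mathbf 1\|_1 .$$

We claim that $V_t$ is 1-Lipschitz in the $\ell_1$ norm. This is clear for $t=T$. Suppose it holds for some $t\ge2$, and put $s^\circ=\max\{\underline s_t,z_t\}$. For every feasible $s$,

$$\|s-z_t\|_1=\|s-s^\circ\|_1+\|s^\circ-z_t\|_1,$$

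so $s^\circ$ minimizes $\|s-z_t\|_1+V_t(s)$. The minimum is 1-Lipschitz in $z_t$. Given $\mathcal F_{t-1}$, each entry of $s_{t-1}$ appears in $z_t$ twice with probability $1/2$, and otherwise not at all. Hence $V_{t-1}$ is 1-Lipschitz, which proves the claim.

At every market $t\ge2$, it is therefore optimal to raise each generator $(t,a)$ to its parent's position if it is below it. This rule does not depend on $\sigma$ or $\rho$, which proves part 1.

When the later generators start from zero, this rule gives $s_T=s_{1,x}\mathbf 1$. Thus, for any $\sigma\in[-1,1]^M$,

$$V_1(s_1)=M\,\mathbb E|s_{1,x}-Y|=\sum_a\Big(\frac{1+\rho\sigma_a}2-\rho\sigma_as_{1,a}\Big).$$

The minimum is attained by $s_{1,a}=1$ if $\sigma_a>0$ and $s_{1,a}=0$ otherwise. This proves part 2 and gives

$$L^\star(\sigma)=\text{const}-\frac\rho{12}\sum_a|\sigma_a| .$$

*4) Conclusion.* Take $\rho=150T\epsilon$ and apply Lemma 3 with $\mu=1/M$. If $n\le M/(4\rho^2)$, the average excess cost is at least

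$$\frac{\rho M}{24}\ge\frac{\rho N}{144T}>N\epsilon.$$

Hence $n>M/(4\rho^2)\ge c_0N/(T^3\epsilon^2)$ is necessary, which proves part 3.

Finally, the optimal rules form a class of at most $2^M+T$ elements, and $N\ge MT$. Theorem 3 with $\gamma=0$ and $\eta=\epsilon/2$ therefore gives the upper bound $O(TM/\epsilon^2)=O(N/\epsilon^2)$ stated in Section V. ∎
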